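\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Op}{O_{\mathbb P}}

\title{\Large\bf A short proof of the design-based theorem on covariate adjustment in generalized pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized pairwise comparisons measure a treatment effect by scoring each treated unit against each control unit. For completely randomized experiments, \citet{ChenLi2026} found the optimal linear covariate adjustment and proved asymptotic normality, using an exact variance formula obtained by enumerating the overlaps of two pairs of units. We give a short proof of their main theorem that needs no such formula. One product expansion splits the estimator into a linear term, for which optimal adjustment is ordinary least squares, and a quadratic remainder that does not involve the covariates. We bound the remainder under independent Bernoulli assignment and then condition on the arm size. Conditioning costs a factor of order $N^{1/2}$ in mean square, where $N$ is the number of units, and the theorem tolerates any factor of order $o(N)$. The limit theorem assumes a limiting allocation in $(0,1)$, a fixed number of covariates with nonsingular limiting covariance, bounded average squared scores, a Lindeberg-type condition and a positive limiting variance. If the scores and covariates also have bounded average fourth moments, the results on the feasible estimator and its conservative confidence interval follow briefly.
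\end{abstract}

\section{Introduction}

Baseline covariates can sharpen the analysis of a randomized experiment even when no outcome model is believed. For the average treatment effect, \citet{Lin2013} showed that least squares with treatment-by-covariate interactions does not increase the asymptotic randomization variance. Results of this kind have short proofs because a difference in means is linear in the assignment indicators. As \citet{LiDing2017} explain, they reduce to a least squares projection and the central limit theorem for the mean of a simple random sample.

Many trials instead summarize the effect by comparing treated and control units in pairs, as with the net benefit \citep{Buyse2010} and the win ratio \citep{Pocock2012}. Recent work on adjusting such statistics includes \citet{Lou2026} for the Wilcoxon statistic and \citet{Zhang2026} for time-restricted win statistics. \citet{ChenLi2026} developed the design-based theory for a general comparison function. Their main result, Theorem 1, states that the leading variance of a linearly adjusted estimator is an explicit quadratic in the adjustment coefficient. It identifies the minimizer, and it establishes asymptotic normality under regularity conditions.

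The obstacle is that a pairwise estimator is quadratic in the assignment indicators, which are dependent under complete randomization. The quadratic part must be shown to be negligible, and three approaches are available. First, one can compute its variance. \citet{ChenLi2026} derive an exact formula from seven overlap patterns and their hypergeometric moments, and apply it to the error of a linear approximation. Second, one can use the general theory of finite-population U-statistics \citep{NandiSen1963,Bloznelis2001} or of doubly indexed permutation statistics \citep{Zhao1997,Zou2026}. Third, one can extend the coupling of \citet{Hajek1960} to quadratic forms, as \citet{Lu2023} do for high-dimensional regression adjustment. Each approach delivers much more than negligibility. This suggests a question: \emph{can the theorem be proved without analyzing the quadratic part under the dependent design?}

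We show that it can. Complete randomization is Bernoulli assignment conditioned on an event of probability at least $1/(4N^{1/2})$. Under Bernoulli assignment, the quadratic part is a sum of orthogonal terms, so its mean square is immediate. Dividing by the probability of the event gives a crude bound that is still small enough. The variance identity is just as direct, because the leading variance is a single residual sum of squares. The complete proof of the main theorem occupies \S\S S1--S3 of the Supplementary material below. Like the original, it uses the classical central limit theorem for a sample mean, whose short proof we recall in \S S5.

The theorems, the estimators and the plan of linearizing in the assignment indicators are due to \citet{ChenLi2026}. The view of simple random sampling as conditioned Bernoulli sampling goes back to \citet{ErdosRenyi1959} and \citet{Hajek1960}. Dividing by the probability of the conditioning event is a standard device, known in random graph theory as Pittel's inequality \citep[Chapter 1]{Janson2000}. Our contribution is the observation that this device, applied to the decomposition in Lemma \ref{lem:decomp}, replaces the whole variance calculation.

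\section{Generalized pairwise comparisons in a finite population}

\subsection{Set-up and notation}

Each of $N$ units has fixed potential outcomes $\bm Y_i(0),\bm Y_i(1)$ and fixed covariates $\bm X_i\in\mathbb R^{d_x}$. Fix an arm $a\in\{0,1\}$. A uniformly random set of $N_a$ units, $1\le N_a\le N-1$, receives arm $a$, and the other $N_{1-a}$ units receive arm $1-a$. Let $Z_i$ indicate that unit $i$ receives arm $a$, and put
\[
p=N_a/N,\qquad q=1-p,\qquad D_i=Z_i-p,\qquad\text{so that}\quad \sum_i D_i=0 .
\]
For a real-valued comparison function $w$, let $W_{ij}=w\{\bm Y_i(a),\bm Y_j(1-a)\}$, which is observed when $Z_i=1$ and $Z_j=0$. The estimand and the unadjusted estimator are
\[
\lambda=\frac{1}{N(N-1)}\sum_{i\ne j}W_{ij},\qquad
\widehat\lambda=\frac{1}{N_aN_{1-a}}\sum_{i\ne j}W_{ij}Z_i(1-Z_j).
\]
Write $\epsilon_{ij}=W_{ij}-\lambda$ and $M_k=\{N(N-1)\}^{-1}\sum_{i\ne j}|\epsilon_{ij}|^k$. The two position-specific scores and the centered covariates of unit $i$ are
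\[
u_i=\frac{1}{N-1}\sum_{j:j\ne i}\epsilon_{ij},\qquad
v_i=\frac{1}{N-1}\sum_{j:j\ne i}\epsilon_{ji},\qquad
\bm x_i=\frac{N}{N-1}(\bm X_i-\overline{\bm X}).
\]
Each sums to zero over $i$. Let $\bm S_{XX}=N^{-1}\sum_i\bm x_i\bm x_i^\top$.

\subsection{The calibrated estimator and its exact decomposition}

Let $\overline{\bm X}_{(a)}$ and $\overline{\bm X}_{(1-a)}$ be the covariate means in the two arms. For $\bm c\in\mathbb R^{d_x}$, the calibrated estimator and its leading variance are defined as
\begin{align*}
\widehat\lambda(\bm c)&=\widehat\lambda-(\overline{\bm X}_{(a)}-\overline{\bm X}_{(1-a)})^\top\bm c,\\
V(\bm c)&=\frac1N\sum_i\left\{\frac{(u_i-\bm x_i^\top\bm c)^2}{p}+\frac{(v_i+\bm x_i^\top\bm c)^2}{q}-(u_i+v_i)^2\right\}.
\end{align*}
In the notation of \citet{ChenLi2026}, $(p,q,u_i,v_i,\bm x_i)$ is $(\pi_a,\pi_{1-a},\overline\epsilon_{i,\cdot},\overline\epsilon_{\cdot,i},\overline{\bm X}_{i,\cdot})$ and $V(\bm c)$ is $V\{\overline r_i(a,1-a;\bm c)\}$. The unadjusted case is $\bm c=\bm 0$. We express both the estimator and its leading variance through one number per unit,
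\[
g_i(\bm c)=qu_i-pv_i-\bm x_i^\top\bm c .
\]

\begin{lemma}\label{lem:decomp}
For every $\bm c$ and every assignment,
\begin{align}
\widehat\lambda(\bm c)-\lambda&=\frac{N-1}{N^2pq}\sum_i g_i(\bm c)D_i-\rho,
\qquad \rho=\frac{1}{N^2pq}\sum_{i\ne j}\epsilon_{ij}D_iD_j,\label{eq:decomp}\\
V(\bm c)&=\frac{1}{Npq}\sum_i g_i(\bm c)^2 .\label{eq:square}
\end{align}
\end{lemma}

Lemma \ref{lem:decomp} is proved in \S S1. The remainder $\rho$ does not depend on $\bm c$, so one bound serves for all adjustments.

\subsection{Bounding the remainder by conditioning}

\begin{proposition}\label{prop:remainder}
For every finite population and every $1\le N_a\le N-1$,
\[
\E(\rho^2)\le 8M_2N^{-3/2}.
\]
\end{proposition}

Proposition \ref{prop:remainder} is proved in \S S2. Independent assignment would give a mean square of at most $2M_2N^{-2}$, and conditioning on the arm size multiplies this bound by at most $4N^{1/2}$. A central limit theorem at the scale $N^{-1/2}$ requires only $\E(\rho^2)=o(N^{-1})$.

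\section{Optimal calibration}

\subsection{Regularity conditions}

Limits are taken along a sequence of finite populations with $N\to\infty$.

\begin{condition}\label{cd:design}
The dimension $d_x$ is fixed, and $p$ converges to a limit in $(0,1)$.
\end{condition}

\begin{condition}\label{cd:second}
$M_2=O(1)$.
\end{condition}

\begin{condition}\label{cd:lindeberg}
$\bm S_{XX}$ has a positive definite limit, and $\max_i(u_i^2+v_i^2+\|\bm x_i\|^2)=o(N)$.
\end{condition}

\begin{condition}\label{cd:fourth}
$M_4=O(1)$ and $N^{-1}\sum_i\|\bm x_i\|^4=O(1)$.
\end{condition}

Conditions \ref{cd:design} and \ref{cd:lindeberg} are Conditions 1 and 3 of \citet{ChenLi2026}. Their Condition 2 bounds the average fourth moments of $W_{ij}$ and $\|\bm x_i\|$, and so implies our Conditions \ref{cd:second} and \ref{cd:fourth} by Jensen's inequality. We use Condition \ref{cd:fourth} only when the coefficient is estimated.

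The linear term in \eqref{eq:decomp} is covered by the classical central limit theorem for simple random sampling \citep{ErdosRenyi1959,Hajek1960}; see also \citet[Theorem 1]{LiDing2017}.

\begin{lemma}\label{lem:clt}
Suppose that $p$ has a limit in $(0,1)$. Let $y_1,\ldots,y_N$ be nonrandom numbers, possibly depending on $N$, with $\sum_iy_i=0$ and $\max_iy_i^2/\sum_iy_i^2\to0$. Then
\[
\Big(pq\sum_iy_i^2\Big)^{-1/2}\sum_iy_iD_i\xrightarrow{d}\mathcal N(0,1).
\]
\end{lemma}

\subsection{The optimal coefficient and the limiting distribution}

When $\bm S_{XX}$ is nonsingular, define
\[
\bm\gamma_1=\bm S_{XX}^{-1}\frac1N\sum_i\bm x_iu_i,\qquad
\bm\gamma_2=-\bm S_{XX}^{-1}\frac1N\sum_i\bm x_iv_i,\qquad
\bm c^\ast=q\bm\gamma_1+p\bm\gamma_2 .
\]

\begin{theorem}\label{thm:main}
{\rm (i)} If $\bm S_{XX}$ is nonsingular, then for every $\bm c$,
\begin{equation}\label{eq:quadratic}
V(\bm c)=V(\bm 0)-\frac{1}{pq}\left\{\bm c^{\ast\top}\bm S_{XX}\bm c^\ast-(\bm c-\bm c^\ast)^\top\bm S_{XX}(\bm c-\bm c^\ast)\right\}.
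\end{equation}
Hence $\bm c^\ast$ is the unique minimizer of $V$, and $V(\bm c^\ast)=V(\bm 0)-(pq)^{-1}\bm c^{\ast\top}\bm S_{XX}\bm c^\ast\le V(\bm 0)$, with equality exactly when $\bm c^\ast=\bm 0$.

{\rm (ii)} Suppose that Conditions \ref{cd:design}--\ref{cd:lindeberg} hold. If $\bm c$ is nonrandom, possibly depending on $N$, and $V(\bm c)\to\sigma^2\in(0,\infty)$, then
\[
N^{1/2}\{\widehat\lambda(\bm c)-\lambda\}\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
\end{theorem}

Theorem \ref{thm:main} is proved in \S S3. It contains Theorem 1 of \citet{ChenLi2026} in full. Two of their hypotheses are not needed: the fourth moments, and the separate convergence of the two within-arm second moments in $V(\bm c)$. They observed that the gain from adjustment is governed by the regression of $qu_i-pv_i$ on the covariates. By \eqref{eq:square}, that regression is the entire optimization problem.

\begin{remark}
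The shorter proof gives a weaker intermediate estimate. \citet{ChenLi2026} obtain the order $N^{-2}$ for the variance of their linearization error, whereas Proposition \ref{prop:remainder} gives $N^{-3/2}$. Their exact variance formula is a separate result, which we neither use nor reprove. None of their Theorems 1--3 asserts that order or that formula. Our account of their argument follows the outline in their main text.
\end{remark}

\subsection{Estimating the optimal coefficient}\label{sec:feasible}

The observed position-specific scores are
\[
\widehat W_{i\cdot}=\frac{1}{N_{1-a}}\sum_{j:Z_j=0}W_{ij}\quad(Z_i=1),\qquad
\widehat W_{\cdot i}=\frac{1}{N_a}\sum_{j:Z_j=1}W_{ji}\quad(Z_i=0).
\]
Regress $\widehat W_{i\cdot}$ on an intercept and $\bm X_i$ in arm $a$, obtaining the slope $\widehat{\bm\gamma}_1$ and residuals $\widehat r_i$. Regress $\widehat W_{\cdot i}$ on an intercept and $-\bm X_i$ in arm $1-a$, obtaining the slope $\widehat{\bm\gamma}_2$ and residuals $\widehat s_i$. If a design matrix is singular, any least squares solution may be used. Put $\widehat{\bm c}=q\widehat{\bm\gamma}_1+p\widehat{\bm\gamma}_2$.

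\begin{theorem}\label{thm:feasible}
Suppose that Conditions \ref{cd:design}--\ref{cd:fourth} hold and $V(\bm c^\ast)\to\sigma_\ast^2\in(0,\infty)$. Then both within-arm design matrices have full rank with probability tending to one, $\widehat{\bm c}-\bm c^\ast=\Op(N^{-1/2})$, and $\widehat\lambda(\widehat{\bm c})-\widehat\lambda(\bm c^\ast)=\Op(N^{-1})$. Consequently,
\[
N^{1/2}\{\widehat\lambda(\widehat{\bm c})-\lambda\}\xrightarrow{d}\mathcal N(0,\sigma_\ast^2),\qquad \sigma_\ast^2\le\liminf_{N\to\infty}V(\bm 0).
\]
\end{theorem}

This is Theorem 2 of \citet{ChenLi2026}, and it is proved in \S S4. After a common rescaling, the observed scores in each arm differ from the population scores by errors whose sum of squares is $\Op(1)$. The usual argument for regression adjustment \citep{Lin2013,LiDing2017} then applies.

\section{Variance estimation and confidence intervals}

Let $e_i=u_i-\bm x_i^\top\bm\gamma_1$ and $f_i=v_i+\bm x_i^\top\bm\gamma_2$ be the population residuals. The variance estimator of \citet{ChenLi2026} and its target are
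\[
\widehat V=\frac{\sum_{i:Z_i=1}\widehat r_i^{\,2}}{p(N_a-d_x-1)}+\frac{\sum_{i:Z_i=0}\widehat s_i^{\,2}}{q(N_{1-a}-d_x-1)},\qquad
V_\gamma=\frac1N\sum_i\left(\frac{e_i^2}{p}+\frac{f_i^2}{q}\right).
\]

\begin{theorem}\label{thm:variance}
Under the hypotheses of Theorem \ref{thm:feasible},
\[
\widehat V=V_\gamma+\Op(N^{-1/2}),\qquad V_\gamma-V(\bm c^\ast)=\frac1N\sum_i(e_i+f_i)^2\ge0 .
\]
For $\alpha\in(0,1)$, the interval $\widehat\lambda(\widehat{\bm c})\pm z_{1-\alpha/2}(\widehat V/N)^{1/2}$, where $z_{1-\alpha/2}$ is the standard normal quantile, covers $\lambda$ with asymptotic probability at least $1-\alpha$.
\end{theorem}

This is their Theorem 3 with an explicit rate, and it is also proved in \S S4. The formula for the excess comes from the same scalar identity as \eqref{eq:square}.

\section{Discussion}

The design-based theory of linear adjustment for pairwise comparisons needs little beyond the theory for a difference in means. The variance identity is least squares applied to $qu_i-pv_i$, and the normal limit is that of a sample mean. The only additional step is to discard the quadratic remainder, and this can be done with independent indicators.

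Conditioning succeeds because the remainder is smaller than the linear term by a power of $N$. It would not give the limit of the linear term itself, where a loss of $N^{1/2}$ cannot be afforded. For the same reason, it does not give the limiting distribution in the degenerate case where the linear term vanishes. That case is also excluded by \citet{ChenLi2026}.

\section*{Supplementary material}

Sections S1--S3 prove Theorem \ref{thm:main}. Section S4 proves Theorems \ref{thm:feasible} and \ref{thm:variance}, and \S S5 recalls the proof of the classical Lemma \ref{lem:clt}.

\subsection*{S1\quad Proof of Lemma \ref{lem:decomp}}

Expand
\[
Z_i(1-Z_j)=(p+D_i)(q-D_j)=pq+qD_i-pD_j-D_iD_j ,
\]
multiply by $\epsilon_{ij}$, and sum over $i\ne j$. Since $N_aN_{1-a}=N^2pq$ and $\sum_{i\ne j}\epsilon_{ij}=0$,
\[
N^2pq\,(\widehat\lambda-\lambda)=(N-1)\sum_i(qu_i-pv_i)D_i-\sum_{i\ne j}\epsilon_{ij}D_iD_j .
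\]
Since $Z_i/p-(1-Z_i)/q=D_i/(pq)$ and $\sum_iD_i=0$,
\begin{equation}\label{eq:imbalance}
\overline{\bm X}_{(a)}-\overline{\bm X}_{(1-a)}=\frac{1}{Npq}\sum_i\bm X_iD_i=\frac{N-1}{N^2pq}\sum_i\bm x_iD_i .
\end{equation}
These two displays give \eqref{eq:decomp}. For \eqref{eq:square}, apply the identity
\begin{equation}\label{eq:scalar}
\frac{r^2}{p}+\frac{s^2}{q}-(r+s)^2=\frac{(qr-ps)^2}{pq}
\end{equation}
with $r=u_i-\bm x_i^\top\bm c$ and $s=v_i+\bm x_i^\top\bm c$, for which $qr-ps=g_i(\bm c)$. \hfill$\square$

\subsection*{S2\quad Proof of Proposition \ref{prop:remainder}}

Let $B_1,\ldots,B_N$ be independent Bernoulli$(p)$ variables with sum $K$, and let
\[
T=\frac{1}{N^2pq}\sum_{i<j}(\epsilon_{ij}+\epsilon_{ji})(B_i-p)(B_j-p).
\]
The products $(B_i-p)(B_j-p)$, $i<j$, are orthogonal with mean square $p^2q^2$. Hence
\[
\E(T^2)=N^{-4}\sum_{i<j}(\epsilon_{ij}+\epsilon_{ji})^2\le2M_2N^{-2}.
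\]
The integer $N_a=Np$ is the mode of $K$. By Chebyshev's inequality, $|K-N_a|<N^{1/2}$ with probability at least $3/4$, and this range contains at most $3N^{1/2}$ integers. So $\Prob(K=N_a)\ge1/(4N^{1/2})$. Given $K=N_a$, the vector $(B_i)$ has the distribution of $(Z_i)$, and therefore
\[
\E(\rho^2)=\E(T^2\mid K=N_a)\le\frac{\E(T^2)}{\Prob(K=N_a)}\le8M_2N^{-3/2}.\tag*{$\square$}
\]

\subsection*{S3\quad Proof of Theorem \ref{thm:main}}

(i) By definition, $N^{-1}\sum_i\bm x_i(qu_i-pv_i)=\bm S_{XX}\bm c^\ast$. Expanding \eqref{eq:square} gives
\[
pq\,V(\bm c)=pq\,V(\bm 0)-2\bm c^\top\bm S_{XX}\bm c^\ast+\bm c^\top\bm S_{XX}\bm c ,
\]
and completing the square gives \eqref{eq:quadratic}. The other claims follow because $\bm S_{XX}$ is positive definite.

(ii) Write $g_i=g_i(\bm c)$. By Lemma \ref{lem:decomp},
\[
N^{1/2}\{\widehat\lambda(\bm c)-\lambda\}=\frac{N-1}{N}\,V(\bm c)^{1/2}\,\frac{\sum_ig_iD_i}{(pq\sum_ig_i^2)^{1/2}}-N^{1/2}\rho .
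\]
The last term has mean square at most $8M_2N^{-1/2}\to0$, by Proposition \ref{prop:remainder}. By Slutsky's theorem, it remains to check the hypotheses of Lemma \ref{lem:clt} for $y_i=g_i$.

The $g_i$ sum to zero, and $\sum_ig_i^2=Npq\,V(\bm c)$ is of exact order $N$. If $\bm c$ is bounded, Condition \ref{cd:lindeberg} gives $\max_ig_i^2=o(N)$, as required. Boundedness is automatic when $\bm c$ depends on $N$. Indeed, $pq\,V(\bm 0)\le M_2$ by Jensen's inequality, so
\[
\bm c^\top\bm S_{XX}\bm c=\frac1N\sum_i\{g_i(\bm 0)-g_i\}^2\le2M_2+2pq\,V(\bm c)=O(1),
\]
and $\bm S_{XX}$ has a positive definite limit. \hfill$\square$

\subsection*{S4\quad Proofs of Theorems \ref{thm:feasible} and \ref{thm:variance}}

If $(\xi_i)$ is exchangeable with finite second moments and $(y_i)$ is nonrandom with sum zero, then
\begin{equation}\label{eq:exch}
\E\Big(\sum_iy_i\xi_i\Big)^2=\{\E(\xi_1^2)-\E(\xi_1\xi_2)\}\sum_iy_i^2\le2\E(\xi_1^2)\sum_iy_i^2 .
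\end{equation}
Centering $(y_i)$ leaves $\sum_iy_iD_i$ unchanged and does not increase $\sum_iy_i^2$. Since $2\E(D_1^2)=2pq\le1$, every nonrandom $(y_i)$ satisfies
\begin{equation}\label{eq:linear}
\E\Big(\sum_iy_iD_i\Big)^2\le\sum_iy_i^2 .
\end{equation}
We treat arm $a$. The argument for arm $1-a$ is the same after replacing $(\epsilon_{ij},Z_i,p,\bm x_i)$ by $(\epsilon_{ji},1-Z_i,q,-\bm x_i)$.

\medskip\noindent\emph{The within-arm regression.} Let $\kappa=N/(N-1)$ and $\delta_i=-\{(N-1)q\}^{-1}\sum_{j:j\ne i}\epsilon_{ij}D_j$. Substituting $1-Z_j=q-D_j$ shows that, when $Z_i=1$,
\[
\kappa(\widehat W_{i\cdot}-\lambda)=u_i+\delta_i=\bm x_i^\top\bm\gamma_1+e_i+\delta_i .
\]
By \eqref{eq:linear}, $\E(\sum_i\delta_i^2)\le\kappa M_2/q^2$, so $\sum_i\delta_i^2=\Op(1)$.

Put $\bm t_i=(1,\bm x_i^\top)^\top$. Jensen's inequality gives $N^{-1}\sum_iu_i^4\le M_4$, and the Cauchy--Schwarz inequality gives $\bm\gamma_1=O(1)$. Thus $\|\bm t_i\|$ and $e_i$ have bounded average fourth moments. Also $\sum_i\bm t_ie_i=\bm 0$, by the definition of $\bm\gamma_1$. Writing $Z_i=p+D_i$ and applying \eqref{eq:linear} to each entry,
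\begin{equation}\label{eq:moments}
\begin{gathered}
\bm H:=\frac1N\sum_iZ_i\bm t_i\bm t_i^\top=p\,{\rm diag}(1,\bm S_{XX})+\Op(N^{-1/2}),\\
\sum_iZ_i\bm t_ie_i=\Op(N^{1/2}),\qquad
\sum_iZ_ie_i^2=p\sum_ie_i^2+\Op(N^{1/2}).
\end{gathered}
\end{equation}
So $\bm H$ is invertible with probability tending to one, and $\bm H^{-1}=\Op(1)$; we work on that event. The Cauchy--Schwarz inequality gives $\sum_iZ_i\bm t_i\delta_i=\Op(N^{1/2})$. Hence
\[
\widehat{\bm\theta}:=\bm H^{-1}\frac1N\sum_iZ_i\bm t_i(e_i+\delta_i)=\Op(N^{-1/2}).
\]
Because $\bm x_i=\kappa(\bm X_i-\overline{\bm X})$, the regression of $\kappa(\widehat W_{i\cdot}-\lambda)$ on $\bm t_i$ in arm $a$ has slope $\widehat{\bm\gamma}_1$ and residuals $\kappa\widehat r_i$. Therefore $\widehat{\bm\gamma}_1-\bm\gamma_1$ consists of the last $d_x$ entries of $\widehat{\bm\theta}$, and
\begin{equation}\label{eq:resid}
\kappa\widehat r_i-e_i=\delta_i-\bm t_i^\top\widehat{\bm\theta}\qquad(Z_i=1).
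\end{equation}

\medskip\noindent\emph{Proof of Theorem \ref{thm:feasible}.} The two arms together give the rank statement and $\widehat{\bm c}-\bm c^\ast=\Op(N^{-1/2})$. By \eqref{eq:imbalance} and \eqref{eq:linear}, $\overline{\bm X}_{(a)}-\overline{\bm X}_{(1-a)}=\Op(N^{-1/2})$. Hence
\[
\widehat\lambda(\widehat{\bm c})-\widehat\lambda(\bm c^\ast)=-(\overline{\bm X}_{(a)}-\overline{\bm X}_{(1-a)})^\top(\widehat{\bm c}-\bm c^\ast)=\Op(N^{-1}).
\]
Theorem \ref{thm:main} at $\bm c=\bm c^\ast$ gives the remaining claims. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem \ref{thm:variance}.} By \eqref{eq:resid}, $\sum_{i:Z_i=1}(\kappa\widehat r_i-e_i)^2=\Op(1)$. Since $\sum_ie_i^2=O(N)$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give
\[
\kappa^2\sum_{i:Z_i=1}\widehat r_i^{\,2}=p\sum_ie_i^2+\Op(N^{1/2}).
\]
Divide by $\kappa^2p(N_a-d_x-1)=p^2N\{1+O(N^{-1})\}$ and add the corresponding term for the other arm. This gives $\widehat V=V_\gamma+\Op(N^{-1/2})$.

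Next, $g_i(\bm c^\ast)=qe_i-pf_i$. So \eqref{eq:square}, and \eqref{eq:scalar} with $(r,s)=(e_i,f_i)$, give the formula for $V_\gamma-V(\bm c^\ast)$.

Finally, for each $\eta\in(0,1)$, it follows that $\widehat V\ge\eta^2\sigma_\ast^2$ with probability tending to one. By Theorem \ref{thm:feasible}, the lower limit of the coverage probability is at least $2\Phi(\eta z_{1-\alpha/2})-1$, where $\Phi$ is the standard normal distribution function. Let $\eta\uparrow1$. \hfill$\square$

\subsection*{S5\quad Proof of Lemma \ref{lem:clt}}

This is the coupling of \citet{Hajek1960}, included for completeness. Rescale so that $pq\sum_iy_i^2=1$; then $\sum_iy_i^2=O(1)$ and $\max_i|y_i|\to0$. Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$. Let $Z_i$ indicate that $U_i$ is among the $N_a$ smallest, let $B_i$ indicate that $U_i\le p$, and let $K=\sum_iB_i$. The two selected sets are nested, so $\sum_i(Z_i-B_i)^2=|K-N_a|$, which has mean at most $N^{1/2}/2$. The vector $(Z_i-B_i)$ is exchangeable, so \eqref{eq:exch} gives
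\[
\E\Big\{\sum_iy_iD_i-\sum_iy_i(B_i-p)\Big\}^2\le N^{-1/2}\sum_iy_i^2\longrightarrow0 .
\]
The sum $\sum_iy_i(B_i-p)$ has variance one, and its terms are independent, centered and bounded by $\max_i|y_i|\to0$. Lindeberg's central limit theorem completes the proof. \hfill$\square$

\end{document}
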